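\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\LARGE\bf Estimating Spatial Tail Dependence from the Bulk\\[3pt] with Cauchy Convolution Copulas}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cauchy convolution processes, alone or mixed with a Gaussian process, were proposed as copula models to be fitted to a whole dataset rather than to its extremes. We determine, up to a logarithmic factor, how accurately this strategy can recover the tails when the kernel, the Gaussian correlations, the mixing weight and the marginal distributions are all unknown. From the ranks of $n$ observations, we estimate the probability of an exceedance at one or more of $d$ sites with relative error $O(n^{-1/2}\log^{7/2}n)$, simultaneously at all levels, including levels arbitrarily far beyond the data. The same rate holds for the stable tail dependence function. No threshold is chosen, and the kernel need be neither parametric nor smooth. The exponent $1/2$ is optimal, whereas a method that retains only $k$ extreme observations cannot improve on $k^{-1/2}$. The proof rests on an inequality showing that two copulas of this family that are close in the bulk, up to a distortion of the margins, are close in relative terms throughout the tail. We also prove that the copula identifies the Gaussian component, except under complete independence.
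\end{abstract}

\noindent{\bf Keywords:} Copula; Extrapolation; Identifiability; Kernel convolution process; Rank-based inference; Tail dependence

\section{Introduction}

Spatial risk assessment asks for the probability that high levels are exceeded somewhere in a network of sites. If the observations at $d$ sites have copula $C$, this probability is $1-C(u)$ with $u$ close to $(1,\ldots,1)^\top$. Its limiting form is the stable tail dependence function
\begin{equation}\label{eq:ell}
\ell(w)=\lim_{t\to\infty}t\{1-C(1-w_1/t,\ldots,1-w_d/t)\},\qquad w\in[0,\infty)^d .
\end{equation}
The empirical copula estimates $C$ with absolute error of order $n^{-1/2}$. This says little about probabilities of order $1/n$ or less, for which the relative error is what matters.

The usual remedy is to estimate $\ell$ from the $k=o(n)$ largest observations; see \citet{DH98}, \citet{EKS12} and, for high dimensions, \citet{BCEV26}. The price is a slower rate. For example, a standard deviation of order $k^{-1/2}$ and a bias of order $k/n$ balance at $n^{-1/3}$. Bias corrections \citep{FHM15} permit larger $k$, but still require $k=o(n)$. Root-$n$ estimation from ranks is possible for extreme-value copulas \citep{GS09} and for Archimax copulas with a parametric generator \citep{CFN20}. In both cases $C$ is an explicit function of $\ell$. Estimation of the spectral measure of a sum-stable law has its own literature \citep{NPM01,DL10}, in which the data are observed on the scale where they are stable.

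\citet{KH22} introduced the Cauchy convolution process and its mixture with a Gaussian process as spatial copula models. These allow tail dependence at short distances and tail independence at long distances. Krupskii and Huser derived $\ell$, and argued that fitting all observations should be more accurate than fitting the extremes. The copula has no closed form in general, and their procedures assume a parametric kernel. For the mixture, they estimate the kernel from empirical tail dependence coefficients and select the mixing weight on a grid. This leaves a basic question. Does the bulk of the data carry the tail information because of the convolution structure, or only because the kernel has been given two parameters?

We show that the convolution structure suffices. For every stationary kernel, a single rank-based estimator $\widehat C$ satisfies, with probability tending to one,
\begin{equation}\label{eq:headline}
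\sup_{u}\frac{|\widehat C(u)-C(u)|}{1-C(u)}=O\big(n^{-1/2}\log^{7/2}n\big).
\end{equation}
This holds for the Cauchy process and for the mixture, whose Gaussian covariance matrix is unknown apart from bounds on its eigenvalues. Thus, within this infinite-dimensional family, extrapolating to arbitrarily rare events costs at most a logarithmic factor. To our knowledge, no rate close to $n^{-1/2}$ was available for the tail of these copulas without a parametric kernel.

The unknown margins create two difficulties. First, the latent scale depends on the mixing weight, which must be recovered from the copula. We do this by continuing the density to imaginary arguments, where the Gaussian component dominates the Cauchy component. Second, ranks locate a latent value $x$ only to within about $x^{3/2}n^{-1/2}$. For kernels such as indicators, the latent density has ridges of width of order one, which this error blurs once $x$ exceeds $n^{1/3}$. We therefore fit the scores attached to the ranks together with the copula, and prove that sum-stability forces the scores to line up wherever there is a ridge.

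Several general ideas are borrowed. Minimum distance estimation goes back to \citet{W57}, and its analysis through a modulus of continuity to \citet{DoL91}. Latent scores constrained by ranks appear in \citet{H07}. \citet{F06} estimates a stable index by comparing observations with their pairwise sums. Our summation over dyadic scales is modeled on the argument of \citet{H41} for approximately additive maps.

Section~\ref{sec:model} describes the model and states the two structural results. Section~\ref{sec:inf} defines the estimator and gives upper and lower bounds on its accuracy. Section~\ref{sec:conc} discusses limitations, and the Appendix contains the proofs.

\section{Modeling}\label{sec:model}

\subsection{Cauchy convolution copulas and their Gaussian mixtures}

Let $W$ be Cauchy white noise on $\R^q$, and let $k(s,\cdot)\ge0$ be a kernel with integral one for each $s$. Let $Z_G$ be an independent centered Gaussian process with unit variance. The model of \citet{KH22} at sites $s_1,\ldots,s_d$, $d\geq2$, is the copula of
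\begin{equation}\label{eq:model}
X_j=\int_{\R^q}k(s_j,s^*)\,W(\dd s^*)+\beta Z_G(s_j),\qquad j=1,\ldots,d .
\end{equation}
The characteristic function of $X=(X_1,\ldots,X_d)^\top$ is
\begin{equation}\label{eq:cf}
\varphi(\xi)=\exp\big(-\|\xi\|_\sigma-\tfrac12\xi^\top\Sigma\xi\big),\qquad
\|\xi\|_\sigma=\int|\xi^\top\theta|\,\sigma(\dd\theta).
\end{equation}
Here $\Sigma=v\Omega$, where $v=\beta^2$ and $\Omega$ is a correlation matrix. The spectral measure $\sigma$ is carried by the unit vectors in $[0,\infty)^d$, satisfies $\int\theta_j\,\sigma(\dd\theta)=1$ for all $j$, and is determined by $\|\xi\|_\sigma=\int|\sum_j\xi_jk(s_j,s^*)|\,\dd s^*$.

We allow \emph{every} measure $\sigma$ with these properties, and write $C_\vartheta$ for the copula with parameter $\vartheta=(\sigma,\Sigma)$. Its stable tail dependence function is
\begin{equation}\label{eq:ellsigma}
\ell(w)=\int\max_{j}w_j\theta_j\,\sigma(\dd\theta).
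\end{equation}
For bounded kernels this is given by Propositions~1 and~3 of \citet{KH22}. In general it follows from the regular variation of stable vectors \citep[Section~4.4]{ST94}, which is unaffected by adding a Gaussian vector.

Let $\Theta_0$ be the set of parameters with $\Sigma=0$. For $0<b<1$, let $\Theta_b$ be the set of parameters for which the eigenvalues of $\Sigma$ lie in $[b,1/b]$. These sets are compact when $\sigma$ is given the topology of weak convergence.

We call $\vartheta\in\Theta_b$ \emph{admissible} if the support of $\sigma$ spans $\R^d$ and, when $b>0$, $C_\vartheta$ is not the independence copula. The first condition says that the functions $k(s_j,\cdot)$ are linearly independent. It holds for every stationary kernel $k(s,s^*)=g(s-s^*)$ at distinct sites, because the Fourier transform of $g$ is nonzero near the origin. From now on we fix $b\in[0,1)$ and a compact set $\mathcal K\subset\Theta_b$ of admissible parameters, which may be a single point. Constants denoted by $K$ depend only on $d$, $b$ and $\mathcal K$.

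\subsection{Identifiability of the Gaussian component}

The Gaussian term does not affect $\ell$, and its effect on the margins disappears on passing to the copula. It is nevertheless determined by the copula, in a Lipschitz manner.

\begin{theorem}[The copula determines the Gaussian component]\label{th:id}
Let $b>0$. For all $\vartheta=(\sigma,\Sigma)\in\mathcal K$ and $\vartheta'=(\sigma',\Sigma')\in\Theta_b$,
\[
\|\Sigma-\Sigma'\|\le K\sup_u|C_\vartheta(u)-C_{\vartheta'}(u)| .
\]
In particular, $\beta$ and $\Omega$ are identifiable without any model for the kernel or the margins.
\end{theorem}

The independence copula has to be excluded, since it arises for every value of $\beta$.

\subsection{From the bulk to the tail}

A \emph{rectangle} is a product of $d$ intervals, and we write $C(R)$ for the mass that $C$ gives to a rectangle $R$. Define
\begin{equation}\label{eq:rho}
\varrho(C,C')=\inf_{S}\sup_R\Big|\sqrt{C(SR)}-\sqrt{C'(R)}\Big|,
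\end{equation}
where $S$ ranges over the maps that apply an increasing homeomorphism of $[0,1]$ to each coordinate. The square roots account for the size of binomial fluctuations. The map $S$ accounts for the fact that the margins are not observed. Taking for $R$ an orthant, and then a marginal interval, gives
\begin{equation}\label{eq:kolm}
\sup_u|C(u)-C'(u)|\le2(d+1)\varrho(C,C').
\end{equation}

The bound $\varrho(C,C')<\eps$ places no direct restriction on events of probability below $\eps^2$. For our models it restricts them all.

\begin{theorem}[Closeness in the bulk implies closeness at all levels]\label{th:stab}
Let $C=C_\vartheta$ with $\vartheta\in\mathcal K$, and let $C'=C_{\vartheta'}$ with $\vartheta'\in\Theta_b$. If $\varrho(C,C')<\eps\le1/2$, then
\[
|C'(u)-C(u)|\le K\eps\log^3(1/\eps)\,\{1-C(u)\}\qquad\text{for all }u\in[0,1]^d .
\]
\end{theorem}

The link between levels is the following identity. If $A$ and $A'$ are copies of $X$, $H\sim N(0,2\Sigma)$, and the three are independent, then \eqref{eq:cf} gives
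\begin{equation}\label{eq:double}
A+A'+H\ \overset{d}{=}\ 2X .
\end{equation}
We use it three times: to determine $\Sigma$, to control the distortion $S$, and to pass from one level to the next.

\begin{example}[Nonsmooth kernels]
Indicator kernels have Marshall--Olkin limits, and the Laplace kernel on the line also gives a spectral measure with interior atoms \citep[Section~2.2]{KH22}. In both cases $\ell$ is not differentiable, so the usual condition for asymptotic normality of its rank-based empirical estimator fails. Theorem~\ref{th:stab} applies to these kernels, as well as to kernels that are unbounded, anisotropic or compactly supported.
\end{example}

\section{Inference}\label{sec:inf}

\subsection{General setting and the estimator}

We observe $n\geq2$ independent copies of a random vector with copula $C=C_\vartheta$ and arbitrary continuous margins, which may differ between sites. Let $\mathcal V$ be the set of arrays $V\in(0,1)^{n\times d}$ that have the same ranks as the data in each column. Write $V_n(R)$ for the proportion of rows of $V$ that lie in $R$, and set
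\[
\varrho_n(C')=\inf_{V\in\mathcal V}\sup_R\Big|\sqrt{V_n(R)}-\sqrt{C'(R)}\Big| .
\]
Let $\widehat\vartheta=(\widehat\sigma,\widehat\Sigma)$ minimize $\varrho_n(C_{\vartheta'})$ over $\vartheta'\in\Theta_b$, to within $1/n$. Put $\widehat C=C_{\widehat\vartheta}$, and let $\widehat\ell$ be its stable tail dependence function. The criterion depends only on the ranks, which take finitely many values, so we may take $\widehat\vartheta$ to be a function of the ranks and no question of measurability arises. The estimator does not use $\mathcal K$. We also define
\[
\eps_n=2\Big\{\frac{2d\log(2n+1)+\log(4n)}{n}\Big\}^{1/2},\qquad
\mathcal C_n=\{C_{\vartheta'}:\vartheta'\in\Theta_b,\ \varrho_n(C_{\vartheta'})\le\eps_n\}.
\]

\subsection{Accuracy at all levels}

\begin{theorem}[Nearly parametric relative error]\label{th:main}
Let $\delta_n=n^{-1/2}\log^{7/2}n$. For every $\vartheta\in\mathcal K$ and all continuous margins, the following hold together with probability at least $1-2/n$:
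\begin{align}
|\widehat C(u)-C(u)|&\le K\delta_n\{1-C(u)\}&&\text{for all }u\in[0,1]^d,\label{eq:m1}\\
|\widehat\ell(w)-\ell(w)|&\le K\delta_n\,\ell(w)&&\text{for all }w\in[0,\infty)^d,\label{eq:m2}\\
\|\widehat\Sigma-\Sigma\|&\le K(n^{-1}\log n)^{1/2}.\label{eq:m3}
\end{align}
On the same event, $C\in\mathcal C_n$, and every member of $\mathcal C_n$ satisfies these bounds.
\end{theorem}

Thus $\mathcal C_n$ is a finite-sample confidence region whose relative width shrinks uniformly over all levels. Inclusion--exclusion extends the result to simultaneous exceedances.

\begin{corol}[Joint exceedances]\label{cor}
Let $U\sim C$ and $\widehat U\sim\widehat C$. On the event of Theorem~\ref{th:main}, for all nonempty $J\subset\{1,\ldots,d\}$ and all $u$,
\[
\big|\Pr(\widehat U_j>u_j,\ j\in J)-\Pr(U_j>u_j,\ j\in J)\big|\le K\delta_n\max_{j\in J}(1-u_j).
\]
In particular, for each pair of sites the whole curve $u\mapsto\Pr(U_j>u\mid U_k>u)$, $0<u<1$, is estimated with uniform error at most $K\delta_n$.
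\end{corol}

By reflection symmetry, the same statements hold in the lower tail.

\subsection{The cost of discarding the bulk}

Consider the subfamily $X_j=\lambda W_0+(1-\lambda)W_j+G_j$, $\lambda\in[1/3,2/3]$, where the $W_j$ are independent standard Cauchy variables and $G\sim N(0,\Sigma)$ is independent of them, with $\Sigma$ fixed as in $\Theta_b$. This is a compact admissible family, and the tail dependence coefficient $2-\ell(1,1,0,\ldots,0)$ equals $\lambda$. We give the statistician the latent vectors themselves.

\begin{prop}[Lower bound]\label{prop:low}
Let $\mathcal A\subset\R^d$ be a Borel set with $k=n\Pr_{\lambda=1/2}(X\in\mathcal A)\ge1$. If $\widehat\lambda$ depends only on the observations that fall in $\mathcal A$, then
\[
\sup_{\lambda}\Pr\nolimits_\lambda\big(|\widehat\lambda-\lambda|\ge c\,k^{-1/2}\big)\ge1/4,
\]
where $c>0$ depends only on $d$.
\end{prop}

With $\mathcal A=\R^d$, this shows that \eqref{eq:m1} and \eqref{eq:m2} are optimal up to the logarithmic factor. If only $k\le n^{1-a}$ exceedances are retained, with $a>0$, then any estimator, bias-corrected or not, is slower than $\widehat\ell$ by a power of $n$.

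\section{Concluding Remarks}\label{sec:conc}

For Cauchy convolution copulas and their Gaussian mixtures, the ranks of the full sample determine the tail almost as accurately as in a parametric model. This supports the recommendation of \citet{KH22} to fit the whole dataset, and shows that the gain does not depend on specifying the kernel correctly. It does depend on the convolution structure, through \eqref{eq:double}.

The results have limits. The estimator is defined by a nonconvex minimization for which we offer no fast algorithm, and we report no numerical experiments. We do not know whether any logarithmic factor is necessary. The number of sites is fixed, and $\beta$ is either known to be zero or bounded away from zero. Finally, Corollary~\ref{cor} does not control the relative error of joint exceedance probabilities for tail-independent sites.

\appendix
\section{Proofs}

We write $|\cdot|$ for the Euclidean norm and $\br x=1+|x|$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d$, $b$ and $\mathcal K$. The margins of $X$ have distribution function $F_v$ and density $f=f_v$, the convolution of the standard Cauchy density with $N(0,v)$. Hence
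\[
f(x)\asymp\br x^{-2},\qquad |f'(x)|\lesssim\br x^{-3},\qquad |f'|\le f .
\]
On $\mathcal K$ we also have $\|\xi\|_\sigma\asymp|\xi|$.

\subsection{Proof of Theorem~\ref{th:id}}

\emph{Step 1: imaginary arguments.} Consider one pair of coordinates, with density $p$, and restrict $\varphi$, $\|\cdot\|_\sigma$, $\Sigma$ and $\Omega$ to this pair. Let $\rho$ be the off-diagonal entry of $\Omega$. Since $\Sigma$ is nonsingular, $p$ and $f$ extend to entire functions. For real $y$,
\[
q(y):=p(iy)=\frac1{(2\pi)^2}\int e^{\xi^\top y}\varphi(\xi)\,\dd\xi>0,
\]
and likewise $q_1(y):=f(iy)>0$. Let $\E_y$ denote expectation under the density proportional to $e^{\xi^\top y}\varphi(\xi)$, with the same notation in one dimension. Completing the square, and using that $\|\cdot\|_\sigma$ is Lipschitz, we find that $\xi-\Sigma^{-1}y$ has moments of all orders under $\E_y$ that are bounded in $y$, and that
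\begin{equation}\label{eq:laplace}
\log q(y)=\tfrac12y^\top\Sigma^{-1}y-\|\Sigma^{-1}y\|_\sigma+O(1),\qquad
\log q_1(y)=\frac{(|y|-1)^2}{2v}+O(1).
\end{equation}

For $s\in\R^2$ with $s_1s_2\ne0$, put
\[
\Lambda(s)=\sgn(s)^\top\Omega^{-1}s-\|\Omega^{-1}s\|_\sigma .
\]
We claim that \emph{if $\Lambda\equiv0$, then the pair is independent}. Indeed, $s=(1,-1)^\top$ gives $\int|\theta_1-\theta_2|\,\dd\sigma=2$. Thus $\theta_1\theta_2=0$ almost everywhere, and $\|\eta\|_\sigma=|\eta_1|+|\eta_2|$. Now $\Lambda\equiv0$ says that $s_j(\Omega^{-1}s)_j\ge0$ for all $s$. Letting $s_1=1$ and $s_2\to0$ from either side gives $\rho=0$.

In our model, pairwise independence implies mutual independence. An admissible parameter therefore has a pair with $\Lambda\not\equiv0$.

\medskip\noindent\emph{Step 2: uniqueness.} Suppose that $C_\vartheta=C_{\vartheta'}$, with $\vartheta$ admissible. In this step a tilde marks quantities attached to $\vartheta'$. For each pair, $\ell$ determines $\|\cdot\|_\sigma$, since $\|(w_1,-w_2)\|_\sigma=2\ell(w_1,w_2)-w_1-w_2$ and $\|(w_1,w_2)\|_\sigma=w_1+w_2$ for $w_1,w_2\ge0$. So the two models share this norm.

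Let $I(y)=\int_0^yq_1$, an odd, increasing, real-analytic bijection of $\R$ with positive derivative. Then $F_v(iy)=1/2+iI(y)$. The map $F_{\tilde v}^{-1}\circ F_v$ is holomorphic near zero and sends $iy$ to $i\,t(y)$, where $t=\tilde I^{-1}\circ I$. Equality of the copula densities gives
\begin{equation}\label{eq:imcop}
\frac{q(y_1,y_2)}{q_1(y_1)q_1(y_2)}=\frac{\tilde q\{t(y_1),t(y_2)\}}{\tilde q_1\{t(y_1)\}\,\tilde q_1\{t(y_2)\}}
\end{equation}
near zero. Both sides are real-analytic on $\R^2$, so \eqref{eq:imcop} holds everywhere.

By \eqref{eq:laplace}, $I(1+v^{1/2}a)\asymp e^{a^2/2}/a$ as $a\to\infty$. Hence $t(1+v^{1/2}a)=1+\tilde v^{1/2}a+O(1/a)$. Substitute $y_j=\sgn s_j+\lambda v^{1/2}s_j$ in \eqref{eq:imcop}, take logarithms and let $\lambda\to\infty$:
\[
\tfrac12\lambda^2s^\top\Omega^{-1}s+\lambda v^{-1/2}\Lambda(s)
=\tfrac12\lambda^2s^\top\tilde\Omega^{-1}s+\lambda\tilde v^{-1/2}\tilde\Lambda(s)+O(1).
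\]
The quadratic terms give $\Omega=\tilde\Omega$ for every pair, so $\Lambda=\tilde\Lambda$. The linear terms, for a pair with $\Lambda\not\equiv0$, give $v=\tilde v$. Thus $\Sigma=\Sigma'$.

\medskip\noindent\emph{Step 3: linearization.} Suppose that the theorem fails. Then there are $\vartheta_n\in\mathcal K$ and $\vartheta_n'\in\Theta_b$ with $h_n=\|\Sigma_n'-\Sigma_n\|>0$ and $\sup|C_{\vartheta_n}-C_{\vartheta_n'}|=o(h_n)$. By compactness we may assume that both parameter sequences converge. The limits have the same copula, so $h_n\to0$ by Step~2. Let $\vartheta_n\to\vartheta\in\mathcal K$. We may also assume that $(\Sigma_n'-\Sigma_n)/h_n\to\dot\Sigma$, a matrix of norm one with constant diagonal $\dot v$.

Let $\varphi_n$ be the characteristic function for $\vartheta_n$. Let $\bar\varphi_n$ be that of the law with copula $C_{\vartheta_n}$ and margins $F_{v_n'}$. The heat equation $\partial_vF_v=f_v'/2$ gives $\partial_vF_v^{-1}(u)=\psi_v\{F_v^{-1}(u)\}/2$, where $\psi_v=-f_v'/f_v$ is jointly continuous and bounded by one. Writing $\psi=\psi_v$, we obtain
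\begin{equation}\label{eq:phidot}
\frac{\bar\varphi_n(\xi)-\varphi_n(\xi)}{h_n}\ \longrightarrow\ \dot\varphi(\xi):=\frac{i\dot v}2\sum_j\xi_j\,\E\{\psi(X_j)e^{i\xi^\top X}\},
\end{equation}
and the left side is $O(|\xi|)$ uniformly in $n$.

The law with characteristic function $\bar\varphi_n$ is at Kolmogorov distance $o(h_n)$ from the law for $\vartheta_n'$, which satisfies \eqref{eq:double}. Convolution does not increase Kolmogorov distance. Therefore
\[
h_n^{-1}\big\{\bar\varphi_n(\xi)^2e^{-\xi^\top\Sigma_n'\xi}-\bar\varphi_n(2\xi)\big\}
\]
is the Fourier transform of a signed measure whose distribution function tends uniformly to zero. It thus tends to zero as a distribution. Since $\varphi_n(\xi)^2e^{-\xi^\top\Sigma_n\xi}=\varphi_n(2\xi)$, it also converges, locally boundedly, to $\varphi(2\xi)\{2g(\xi)-\xi^\top\dot\Sigma\xi-g(2\xi)\}$, where $g=\dot\varphi/\varphi$.

It follows that $g_0(\xi)=g(\xi)+\xi^\top\dot\Sigma\xi/2$ satisfies $g_0(2\xi)=2g_0(\xi)$. As $\E\psi(X_j)=0$, we have $g_0(\xi)=o(|\xi|)$ at the origin. Hence $g_0\equiv0$, that is, $\dot\varphi=-\frac12\xi^\top\dot\Sigma\xi\,\varphi$.

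If $\dot v=0$, then $\dot\varphi=0$ and $\dot\Sigma=0$, a contradiction. Otherwise put $B=\dot\Sigma/\dot v$, restrict to a pair with $\Lambda\not\equiv0$, and invert the Fourier transform:
\begin{equation}\label{eq:pde}
\sum_{j,k=1}^2B_{jk}\,\partial_j\partial_kp+\sum_{j=1}^2\partial_j\{\psi(x_j)p\}=0 .
\end{equation}

\medskip\noindent\emph{Step 4: equation \eqref{eq:pde} is impossible.} After multiplication by $f(x_1)^2f(x_2)^2$, it is an identity between entire functions. It therefore holds at $x=iy$, where $\psi(iy_j)=i\kappa(y_j)$ with $\kappa=q_1'/q_1$. Dividing by $q(y)$, we get
\begin{equation}\label{eq:impde}
\E_y(\xi^\top B\xi)=\sum_j\kappa(y_j)\,\E_y\xi_j+\sum_j\kappa'(y_j).
\end{equation}
In one dimension $\kappa$ and $\kappa'$ are the mean and variance under $\E_y$. So $\kappa'$ is bounded, and integration by parts gives $v\kappa(y)=y-\E_y\sgn\xi=y-\sgn y+o(1)$ as $|y|\to\infty$.

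Take $y=\lambda s$ with $s_1s_2\neq0$, let $\eta=\Sigma^{-1}s$, and let $\lambda\to\infty$. The terms of order $\lambda^2$ in \eqref{eq:impde} give $\eta^\top B\eta=\eta^\top\Sigma\eta/v$. Hence $B=\Sigma/v$. Integration by parts and the homogeneity of $\|\cdot\|_\sigma$ give
\[
\E_y(\xi^\top\Sigma\xi)=y^\top\E_y\xi-\E_y\|\xi\|_\sigma+2 .
\]
Inserting this in \eqref{eq:impde} yields $\E_y\|\xi\|_\sigma=\sgn(s)^\top\E_y\xi+o(\lambda)$. Dividing by $\lambda$ shows that $\Lambda(s)=0$ for all $s$, contrary to the choice of the pair. \qed

\subsection{Two lemmas on the latent distribution}

Let $P$ be the law of $X$ for $\vartheta\in\mathcal K$. Fix a pair $(j,k)$ with density $p$. On this pair, write $\|\xi\|_\sigma=\int|\xi^\top\theta|\,\sigma_2(\dd\theta)$ with $\sigma_2$ a measure on the unit circle. Let $\theta^\perp$ be $\theta$ rotated by $\pi/2$. For $z,z'\in\R^2\setminus\{0\}$ and $r\ge1$, define
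\[
M(z)=\br z^{-1}+\int\br{z^\top\theta^\perp}^{-2}\sigma_2(\dd\theta),\qquad
D_r(z,z')=\Big|\int_{\arg z}^{\arg z'}M(r\cos\omega,r\sin\omega)\,\dd\omega\Big| ,
\]
with arguments in $(-\pi,\pi]$. The function $M$ changes by a bounded factor when $z$ is translated by a bounded vector or multiplied by a number in $[1/2,2]$. The quantity $D_r$ satisfies the triangle inequality, is \emph{nonincreasing in $r$}, and obeys
\begin{equation}\label{eq:Dtriv}
D_r(z,z')\lesssim\min\big(|\arg z-\arg z'|,\ 1/r\big).
\end{equation}
It measures the angle between two directions by the mass found between them at level $r$. Estimates of stable densities in terms of the spectral measure go back to \citet{Wa07}; we prove the version that we need.

\begin{lemma}[Bivariate density]\label{lem:dens}
(i) We have $p(z)\lesssim\br z^{-2}$.

(ii) Let $x,r\ge1$, $z=(x,y)$ and $z'=(x,y')$, and suppose that the segment from $z$ to $z'$ lies in $\{r/2\le|u|\le2r\}$. Put $\Pi=\Pr(x\le X_j\le x+1,\ X_k\text{ lies between }y\text{ and }y')$. Then
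\[
x\Pi\lesssim D_r(z,z')\lesssim x\Pi+r^{-1}|\arg z-\arg z'| .
\]

(iii) For $x\in\R$ and $s\ge1$, $\Pr(x\le X_j\le x+1,\ |X_k|>s)\lesssim(\br xs)^{-1}$.
\end{lemma}

\noindent\emph{Proof.} Write $\varphi=e^{-\Psi}$ for the characteristic function of the pair. As $\varphi$ decays exponentially, $p$ is bounded. The Fourier transform of $|z|^2p(z)$ is $-\nabla^2\varphi=\varphi\nabla^2\Psi-\varphi|\nabla\Psi|^2$, where $\nabla^2$ is the Laplacian. The Laplacian of $|\xi^\top\theta|$ is twice the length measure on the line $\R\theta^\perp$. Hence
\[
|z|^2p(z)=\frac1\pi\int k_\theta(z^\top\theta^\perp)\,\sigma_2(\dd\theta)+e(z),
\]
where $k_\theta$ is the density of $(X_j,X_k)\theta^\perp$ and $e$ is the inverse transform of $(\tr\Sigma-|\nabla\Psi|^2)\varphi$.

The last function is integrable and of bounded variation. Indeed, $|\nabla\Psi|\lesssim\br\xi$, and the Hessian of $\Psi$ is a constant plus a $\sigma_2$-mixture of length measures on lines, against which $\br\xi\varphi$ is integrable. Thus $|e(z)|\lesssim\br z^{-1}$. Also $k_\theta(a)\asymp\br a^{-2}$, because $k_\theta$ is a Cauchy density of scale $\|\theta^\perp\|_\sigma\asymp1$ convolved with a Gaussian law of bounded variance. For $|z|\ge1/2$ we conclude that
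\[
|z|^2p(z)\lesssim M(z)\lesssim|z|^2p(z)+\br z^{-1}.
\]
This proves (i). For (ii), integrate over the box defining $\Pi$, and use $\dd\arg(x,t)/\dd t\asymp x/r^2$.

In (iii), the case $|x|\le2$ follows from (i), and the case $|x|\ge s$ follows from the marginal density bound. Otherwise assume $x>0$ by symmetry, and split according to $2^is<|X_k|\le2^{i+1}s$. By (ii) and \eqref{eq:Dtriv}, the $i$th part has probability $\lesssim(x2^is)^{-1}$. \qed

\medskip
A \emph{strip} is a set
\[
R_j(z,h)=\{u\in\R^d:\ z_j\le u_j\le z_j+h,\ \ u_k\le z_k\text{ for }k\ne j\},
\]
where $0\le h\le1$ and $z_k=\infty$ is allowed for $k\ne j$. We call $x=z_j$ its \emph{level}. A strip has probability $\lesssim\br x^{-2}$. Estimates for strips extend to bounded widths $h$ by splitting.

\begin{lemma}[Radial displacement]\label{lem:rad}
For a strip $R$ at level $x$ and $\lambda\in[1/2,2]$, we have $|P(\lambda R)-P(R)|\lesssim|\lambda-1|\br x^{-2}$.
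\end{lemma}

\noindent\emph{Proof.} Let $\nu$ be the L\'evy measure of $X$. It is symmetric, and its margins have density $1/(\pi y^2)$. Write $X=X^{0}+X^{1}$, where $X^1$ is the sum of the jumps of norm greater than one. The characteristic function of $X^0$ is $O(e^{-c|\xi|})$, and its exponent is smooth with derivatives of polynomial growth. So $X^0$ has a Schwartz density $w$, with bounds uniform over $\mathcal K$. Since $X^0$ is independent of $X^1$ and is bounded by a constant with probability at least $1/2$, we have $\Pr(a\le X^1_j\le a+1)\lesssim\br a^{-2}$.

Let $\chi(y)=\Pr(X+y\in R)$. Differentiating $w$ shows that $\chi$ and its derivatives up to order two are $\lesssim\br{x-y_j}^{-2}$. For $a>0$, the vector $(1+a)X$ has the law of $X$ plus an independent Cauchy vector with L\'evy measure $a\nu$ and an independent $N\{0,(2a+a^2)\Sigma\}$ vector. The right derivative of $\Pr(\lambda X\in R)$ at $\lambda=1$ is therefore
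\[
\frac12\int\{\chi(y)+\chi(-y)-2\chi(0)\}\,\nu(\dd y)+\sum_{k,l}\Sigma_{kl}\,\partial_k\partial_l\chi(0).
\]
The last term and the integral over $|y|\le1$ are $\lesssim\br x^{-2}$. The remaining integral is
\[
\lesssim\br x^{-2}\nu(|y|>1)+\int_{|a|>1}\br{x-a}^{-2}a^{-2}\,\dd a\lesssim\br x^{-2}.
\]
Applying this to dilations of $R$ bounds the right derivative of the continuous function $\lambda\mapsto\Pr(\lambda X\in R)$ throughout $[1/2,2]$. \qed

\subsection{Proof of Theorem~\ref{th:stab}}

We always have $1-C'\le d(1-C)$, so we may assume that $\eps$ is small. Put $N=1/\eps$ and $L=\log N$.

\medskip\noindent\emph{Step 1: reduction to a common Gaussian component.} By \eqref{eq:kolm} and Theorem~\ref{th:id}, $\|\Sigma-\Sigma'\|\lesssim\eps$; when $b=0$ both matrices vanish. Let $P$, $P^\circ$ and $P'$ be the latent laws with parameters $(\sigma,\Sigma)$, $(\sigma',\Sigma')$ and $(\sigma',\Sigma)$. The Hellinger distance between $P^\circ$ and $P'$ is at most that between their Gaussian components, which is $O(\eps)$. By \eqref{eq:rho}, there are thus increasing homeomorphisms $T_1,\ldots,T_d$ of $\R$ such that $T=(T_1,\ldots,T_d)$ satisfies
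\begin{equation}\label{eq:hell}
\big|\sqrt{P(TR)}-\sqrt{P'(R)}\big|\lesssim\eps\qquad\text{for all rectangles }R .
\end{equation}
The laws $P$ and $P'$ have the same margins $F=F_v$. Let $m(z)=(P-P')\{u:u\le z\}$. As in \eqref{eq:kolm}, $\sup|m|\lesssim\eps$. We shall prove that
\begin{equation}\label{eq:goal}
|m(z)|\lesssim\eps L^3/t\qquad\text{whenever }t:=\min_jz_j\ge2 .
\end{equation}

This suffices, for the following reason. Interpolate linearly between $\Sigma$ and $\Sigma'$. The score of the Gaussian component $G$ along this path is $\lesssim\eps\br G^2$, so
\[
|(P^\circ-P')\{u:u\le z\}|\lesssim\eps\sup\E\{\br G^2\,\mathbf 1(X\not\le z)\}\lesssim\eps/t,
\]
the supremum being over the path. In particular $|F_{v'}(z_j)-F_v(z_j)|\lesssim\eps/t$. Copulas are Lipschitz, so \eqref{eq:goal} gives $|C'(u)-C(u)|\lesssim\eps L^3/t$ at $u_j=F(z_j)$. Moreover, $1-C(u)\ge1-F(t)\gtrsim1/t$. If $t<2$, then $1-C(u)\gtrsim1$ and \eqref{eq:kolm} applies. The boundary of the cube is covered by continuity.

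\medskip\noindent\emph{Step 2: what the margins say about $T$.} Fix a coordinate, and put $\Delta(a)=T_j(a)-a$ and $\delta(a)=F\{T_j(a)\}-F(a)$. Let $|a|\le N$. Applying \eqref{eq:hell} to half-lines gives $|\delta(a)|\lesssim\eps\br a^{-1/2}$. This is much smaller than $\min\{F(a),1-F(a)\}$, so $|\Delta(a)|\lesssim\eps\br a^{3/2}$.

Now let $|a'|\le|a|\leq N$ with $|a-a'|\le\br a/2$. Applying \eqref{eq:hell} to the interval between $a$ and $a'$ gives $|\delta(a)-\delta(a')|\lesssim\eps\br{a-a'}^{1/2}/\br a$. We also have
\[
\delta(a)-\delta(a')=\int_{\Delta(a')}^{\Delta(a)}f(a+s)\,\dd s+\int_0^{\Delta(a')}\{f(a+s)-f(a'+s)\}\,\dd s .
\]
The bounds on $f$ and $f'$ now yield $|\Delta(a)-\Delta(a')|\lesssim\eps\br a\br{a-a'}^{1/2}$. When $|a-a'|>\br a/2$, this follows directly from the bound on $|\Delta|$.

We now \emph{redefine} each $T_j$ outside $[-N,N]$ by keeping $\Delta$ constant on each of the two half-lines. The new maps are increasing homeomorphisms, and for all real $a,a'$,
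\begin{equation}\label{eq:T1}
\begin{split}
|\Delta(a)|&\lesssim\min\big(\eps\br a^{3/2},\ \eps^{1/2}\br a\big),\\
|\Delta(a)-\Delta(a')|&\lesssim\min\big\{\eps(\br a+\br{a'}),\ 1\big\}\br{a-a'}^{1/2}.
\end{split}
\end{equation}
In particular $\br{T_ja}\asymp\br a$, and $T_j$ maps unit intervals to intervals of bounded length. The new map satisfies
\begin{equation}\label{eq:T2}
|P(TR)-P'(R)|\lesssim\eps/\br x\qquad\text{for every strip $R$ at level }x .
\end{equation}
Indeed, if $|x|\ge N-1$, both probabilities are $\lesssim\br x^{-2}\lesssim\eps/\br x$. Otherwise \eqref{eq:hell} gives \eqref{eq:T2} for the original map. The redefinition changes $TR$ only at points with $|u_k|>N/2$ for some $k\ne j$, and Lemma~\ref{lem:dens}(iii) bounds this change by $O(\eps/\br x)$.

We record a further consequence. Let $U$ be either $T$ or the map $z\mapsto T(2z)/2$, and let $R=R_j(z,h)$ have level $x\ge1$. Put $\lambda=x/(Uz)_j$ and $z^U=\lambda\,Uz$. Thus $z^U$ is the point on the ray through $Uz$ whose $j$th coordinate is $x$. Then
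\begin{equation}\label{eq:straight}
P(UR)=P\{R_j(z^U,h)\}+O(\eps/x),\qquad |z^U_k-z_k|\lesssim\eps^{1/2}\br{z_k}.
\end{equation}
To see this, note that $|\lambda-1|\lesssim\min(\eps x^{1/2},\eps^{1/2})$. By Lemma~\ref{lem:rad}, replacing $UR$ by $\lambda UR$ costs $O(\eps x^{-3/2})$. The set $\lambda UR$ has corner $z^U$ and width $h+O(\eps x)$, by \eqref{eq:T1}. Correcting the width costs $O(\eps x\cdot x^{-2})$.

\medskip\noindent\emph{Step 3: $T$ nearly commutes with doubling.} Work with one pair of coordinates, labeled $1$ and $2$, and let $R=R_1(z,1)$ have level $x\ge1$. We claim that
\begin{equation}\label{eq:commute}
\big|P(TR)-P\{T(2R)/2\}\big|\lesssim\eps/x .
\end{equation}

Let $A,A'\sim P$ and $H\sim\gamma:=N(0,2\Sigma)$ be independent, and let $Q$ be the law of $T^{-1}A$. We have
\[
Q*Q*\gamma-P'*P'*\gamma=(Q-P')*(Q+P')*\gamma .
\]
The margins of $(Q+P')*\gamma$ give mass $\lesssim\br a^{-2}$ to $[a,a+1]$, and $\sum_{a\in\mathbb Z}\br{2x-a}^{-1}\br a^{-2}\lesssim1/x$. So \eqref{eq:T2}, together with \eqref{eq:double} for $P'$, gives
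\[
(Q*Q*\gamma)(2R)=P'(R)+O(\eps/x)=P(TR)+O(\eps/x).
\]
Define
\[
V=T(T^{-1}A+T^{-1}A'+H),\qquad Y=A+A'+H .
\]
Then $(Q*Q*\gamma)(2R)=\Pr\{V\in T(2R)\}$, and $P\{T(2R)/2\}=\Pr\{Y\in T(2R)\}$ by \eqref{eq:double} for $P$. It remains to bound the probability that exactly one of $V$ and $Y$ lies in $T(2R)=[x_0,x_1]\times(-\infty,y_0]$. Here $x_0\asymp x_1\asymp x$ and $x_1-x_0\lesssim1$.

Suppose that $|A_i|\ge|A_i'|$, and write $a=T_i^{-1}A_i$ and $a'=T_i^{-1}A_i'$. Then $V_i-Y_i=\Delta(a+a'+H_i)-\Delta(a)-\Delta(a')$, so \eqref{eq:T1} gives
\begin{equation}\label{eq:defect}
|V_i-Y_i|\lesssim\eps\br{A_i}\br{A_i'}^{1/2}\br H^{3/2}.
\end{equation}
Put $\Xi=\br{A'}^{1/2}\br H^{3/2}$, and note that $\E(\Xi\br H)\lesssim1$. If exactly one of $V$ and $Y$ lies in $T(2R)$, then one of the following occurs.

(a) \emph{One of $x_0,x_1$ lies between $V_1$ and $Y_1$.} By symmetry, consider the part of this event on which $|A_1|\ge|A_1'|$. There $|V_1|+|Y_1|\lesssim\br{A_1}\br H$, so $\br{A_1}\gtrsim x/\br H$. Condition on $(A',H)$ and consider a dyadic shell $s\le\br{A_1}<2s$. By \eqref{eq:defect}, $A_1$ is confined to two intervals of length $O(\eps s\Xi)$, on which its density is $O(s^{-2})$. Summing $\eps\Xi/s$ over dyadic $s\gtrsim x/\br H$ and taking expectations gives $O(\eps/x)$.

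(b) \emph{$Y_1\in[x_0,x_1]$, and $y_0$ lies between $V_2$ and $Y_2$.} By symmetry, consider the part on which $|A|\ge|A'|$. Then $\br A\gtrsim x/\br H$. Also $|V_2-Y_2|\lesssim\eps\br A\Xi$, whichever of $|A_2|$ and $|A_2'|$ is larger. Given $(A',H)$, on the shell $s\le\br A<2s$ the vector $A$ is confined to a box of area $O(\eps s\Xi)$. Its density there is $O(s^{-2})$, by Lemma~\ref{lem:dens}(i). The same summation gives $O(\eps/x)$.

This proves \eqref{eq:commute}.

\medskip\noindent\emph{Step 4: alignment.} We claim that, for every pair of coordinates,
\begin{equation}\label{eq:align}
D_{|z|}(z,Tz)\lesssim\eps L\qquad\text{for all }z\in[0,\infty)^2\text{ with }|z|\ge1 .
\end{equation}

First let $r=|z|\ge2$, and label the coordinates so that $x=z_1\ge z_2$. Then $x\ge1$. Take $U=T(2\,\cdot)/2$. By \eqref{eq:commute} and \eqref{eq:straight},
\[
\Pr\big(x\le X_1\le x+1,\ X_2\text{ lies between }z_2^T\text{ and }z_2^U\big)\lesssim\eps/x .
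\]
The points $z^T$ and $z^U$ have the same arguments as $Tz$ and $T(2z)$. By \eqref{eq:T1}, these arguments differ by $O(\eps r^{1/2})$. Lemma~\ref{lem:dens}(ii) therefore gives
\begin{equation}\label{eq:onestep}
D_{|z|}\{Tz,T(2z)\}\lesssim\eps .
\end{equation}

For $|z|<4$, \eqref{eq:align} follows from \eqref{eq:T1} and \eqref{eq:Dtriv}. For $|z|>N$, it follows from \eqref{eq:Dtriv} alone. Otherwise put $z^{(i)}=2^{-i}z$, and choose $i_0\lesssim L$ with $2\le|z^{(i_0)}|<4$. The points $z$ and $z^{(i_0)}$ have the same argument, and $D_r$ is nonincreasing in $r$. Hence
\[
D_{|z|}(z,Tz)\le D_{|z^{(i_0)}|}\big(z^{(i_0)},Tz^{(i_0)}\big)+\sum_{i=1}^{i_0}D_{|z^{(i)}|}\big(Tz^{(i)},Tz^{(i-1)}\big)\lesssim\eps L,
\]
by \eqref{eq:onestep}. This proves \eqref{eq:align}.

We can now remove $T$ from \eqref{eq:T2}. Let $R=R_j(z,h)$ with $z\in[1,\infty)^d$ and $x=z_j$. By \eqref{eq:T2} and \eqref{eq:straight},
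\[
|P'(R)-P(R)|\lesssim\frac\eps x+\sum_{k\ne j}\Pr\big(x\le X_j\le x+1,\ X_k\text{ lies between }z_k\text{ and }z_k^T\big).
\]
Each term of the sum is $\lesssim\eps L/x$, by Lemma~\ref{lem:dens}(ii) and \eqref{eq:align}. Combining this with the marginal bound, we obtain
\begin{equation}\label{eq:strips}
|P'(R)-P(R)|\lesssim x^{-1}\min(\eps L,\ 1/x).
\end{equation}

\medskip\noindent\emph{Step 5: from one level to the next.} Let $Y$ now have law $\frac12(P+P')*\gamma$. Its margins have densities $\lesssim\br a^{-2}$. Subtracting the identities \eqref{eq:double} for $P$ and $P'$ gives $m(z/2)=2\,\E\,m(z-Y)$, that is,
\begin{equation}\label{eq:recur}
\tfrac12m(z/2)-m(z)=\E\{m(z-Y)-m(z)\}.
\end{equation}
Let $t=\min_jz_j\ge2$.

On the event $|Y|\le t/2$, move from $z$ to $z-Y$ one coordinate at a time. This writes $m(z-Y)-m(z)$ as a signed sum of the $(P-P')$-masses of $O(\br Y)$ strips, whose corners have all coordinates at least $t/2$. Since $\E(\br Y;|Y|\le t/2)\lesssim\log t$, the bound \eqref{eq:strips} shows that this event contributes $\lesssim t^{-1}\log t\,\min(\eps L,1/t)$ to \eqref{eq:recur}.

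The event $|Y|>t/2$ has probability $O(1/t)$. As $\sup|m|\lesssim\eps$, it contributes $O(\eps/t)$. For a second bound, note that $|m(y)|\lesssim\sum_j\br{y_j}^{-1}$ for all $y\in\R^d$. This follows by bounding both distribution functions if some $y_j\le0$, and their complements otherwise. The contribution is therefore also
\[
\lesssim t^{-2}+\sum_j\E\big(\br{z_j-Y_j}^{-1};\,|z_j-Y_j|\le t/2\big)\lesssim t^{-2}\log t .
\]

Multiplying \eqref{eq:recur} by $t$, we conclude that
\[
\big|t\,m(z)-(t/2)\,m(z/2)\big|\lesssim\log t\,\min(\eps L,\ 1/t).
\]
Apply this to $z,z/2,z/4,\ldots$ until the smallest coordinate falls below $2$, and then use $\sup|m|\lesssim\eps$. There are $O(L)$ levels below $N$, each contributing $O(\eps L^2)$. The levels above $N$ contribute $O(L/N)=O(\eps L)$ in total. This proves \eqref{eq:goal} and the theorem. \qed

\subsection{Proofs of the results in Section~\ref{sec:inf}}

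\noindent\emph{Proof of Theorem~\ref{th:main}.} Let $U\in\mathcal V$ be the array of true uniform scores, with empirical measure $U_n$. We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{BBL05}. For a class of sets with shatter coefficient $s(\cdot)$, each of
\[
\sup_R\frac{C(R)-U_n(R)}{\sqrt{C(R)}}\qquad\text{and}\qquad\sup_R\frac{U_n(R)-C(R)}{\sqrt{U_n(R)}}
\]
is at most $2[\{\log s(2n)+\log(4/\delta)\}/n]^{1/2}$ with probability at least $1-\delta$. For rectangles, $s(2n)\le(2n+1)^{2d}$. Taking $\delta=1/n$, with probability at least $1-2/n$ we have
\[
\sup_R\big|\sqrt{U_n(R)}-\sqrt{C(R)}\big|\le\eps_n .
\]
On this event, $C\in\mathcal C_n$ and $\varrho_n(\widehat C)\le2\eps_n$.

Let $C'$ be any model copula with $\varrho_n(C')\le2\eps_n$. For each $V\in\mathcal V$, the arrays $V$ and $U$ have the same ranks. So there is a coordinatewise increasing homeomorphism $S$ that maps the rows of $V$ to those of $U$, and $U_n(SR)=V_n(R)$ for all $R$. The triangle inequality gives $\varrho(C,C')\le3\eps_n$.

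Theorem~\ref{th:stab} now yields \eqref{eq:m1}; small $n$ is covered by enlarging $K$. Passing to the limit \eqref{eq:ell} in \eqref{eq:m1} gives \eqref{eq:m2}. Theorem~\ref{th:id} and \eqref{eq:kolm} give \eqref{eq:m3}. \qed

\medskip\noindent\emph{Proof of Corollary~\ref{cor}.} By inclusion--exclusion, the difference is a signed sum of values of $\widehat C-C$ at points whose coordinates equal $u_j$ on a subset of $J$ and one elsewhere. At such points $1-C\le d\max_{j\in J}(1-u_j)$. Apply \eqref{eq:m1}. \qed

\medskip\noindent\emph{Proof of Proposition~\ref{prop:low}.} Compare $\lambda=1/2$ with $\lambda=1/2+\delta$, where $0<\delta\le1/6$. The likelihood ratio of $\{\lambda W_0,(1-\lambda)W_1,\ldots,(1-\lambda)W_d,G\}$ is $1+O(\delta)$ uniformly. The vector $X$ is a fixed function of these variables, so its likelihood ratio is also $1+O(\delta)$.

Replace every value outside $\mathcal A$ by a single symbol, and let $a=k/n$. The squared Hellinger distance between the two censored laws receives $O(\delta^2a)$ from $\mathcal A$. It receives $O[\delta^2\min\{1-a,\,a^2/(1-a)\}]=O(\delta^2a)$ from the symbol. The total variation distance between the two samples is thus $O(\delta k^{1/2})$. It is at most $1/2$ when $\delta=2ck^{-1/2}$ with $c$ small. Under one of the two parameters, the error of $\widehat\lambda$ is then at least $\delta/2$ with probability at least $1/4$. \qed

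\end{document}
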